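\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{inftheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Stability Theorem for\\ Quantum Subspace Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum subspace diagonalization estimates the least eigenvalue of a large Hermitian matrix from a noisy, nearly singular $n\times n$ matrix pair, which is regularized by discarding the small eigenvalues of the overlap matrix. Epperly, Lin, and Nakatsukasa proved that the least eigenvalue of the truncated pair is stable, provided that the noise is small, the pair obeys a weighted geometric mean inequality, the overlap spectrum has a gap at the threshold, and the least eigenvalue is separated from the next. We give a short, self-contained proof of this theorem. One matrix identity replaces their entrywise estimates, and splitting a vector into two parts replaces the perturbation theory of Mathias and Li. Under the same hypotheses, the dimensional factor in the bound drops from $n^4$ to $n$. We also reprove their noise-free convergence bound. For a real-time Krylov basis with a suitable time step, a nondegenerate ground state, and sufficient initial overlap, we extend it to a two-sided bound that is linear in the noise when the threshold is a suitable multiple of the noise level.
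\end{abstract}

\section{Introduction}

Estimating the ground-state energy of a many-body system is among the main proposed uses of a quantum computer. Quantum subspace diagonalization (QSD) methods \cite{PM19,SHE20} reduce this task to a small generalized eigenvalue problem. The entries of that problem are measured with error, and the problem is usually close to singular, so it must be regularized before it is solved.

Epperly, Lin, and Nakatsukasa \cite{ELN22} explained why a simple truncation succeeds. Their main result \cite[Thm.~2.7]{ELN22} bounds the effect of noise on the truncated problem in terms of the condition number of the eigenvalue being computed. This article gives an elementary proof of that result, with smaller constants.

\paragraph{Notation}
Matrices are complex, ${}^*$ is the conjugate transpose, and $\norm{\cdot}$ is the Euclidean or spectral norm. We use two textbook facts \cite{SS90}. The first is Weyl's inequality: the $j$th largest eigenvalues of two Hermitian matrices differ by at most the norm of their difference. The second is that a Hermitian pair $(A,B)$ with $B\succ0$ has a $B$-orthogonal basis of eigenvectors. Its least eigenvalue is therefore the minimum of the Rayleigh quotient $x^*Ax/x^*Bx$, and its second eigenvalue is the minimum over vectors $B$-orthogonal to the first eigenvector.

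\subsection{Quantum subspace diagonalization and thresholding}

Let $\wh H$ be a large Hermitian matrix with least eigenvalue $\wh E_0$. QSD evolves an initial state $\varphi_0$ to $n$ equally spaced times $t_j$. If $K$ is the matrix with columns $\e^{\iu t_j\wh H}\varphi_0$, the Rayleigh--Ritz method leads to the pair
\begin{equation}\label{eq:HS}
 H=K^*\wh HK,\qquad S=K^*K.
\end{equation}
What is actually available is a Hermitian pair $(\wt H,\wt S)=(H+\Delta_H,S+\Delta_S)$. We write $\eta_H=\norm{\Delta_H}$ and $\eta_S=\norm{\Delta_S}$.

\emph{Thresholding} at level $\epsilon$, also called canonical orthogonalization \cite{Low67}, restricts $(\wt H,\wt S)$ to the \emph{retained subspace}, the span of the eigenvectors of $\wt S$ with eigenvalues above $\epsilon$. The output $\wt E_0$ is the least eigenvalue of the restricted pair. We write $E_0$ for the output of the same procedure on $(H,S)$.

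\subsection{Earlier analyses}

The proof in \cite{ELN22} has two stages. The first shows that the exact and noisy thresholded pairs are close after a change of basis. It expands each projected eigenvector in the eigenbasis of $S$, bounds the coefficients case by case with the Davis--Kahan theorem \cite{DK70}, and sums the resulting terms separately for $H$ and for $S$ \cite[Prop.~2.4, Thms.~2.5 and 2.6]{ELN22}. This costs a factor $n^3$. The second stage invokes a theorem of Mathias and Li \cite{ML04} on all the eigenvalues of a definite pair, which refines work of Stewart \cite{Ste79}. This costs another factor $n$. Whether these factors can be reduced is asked in \cite[\S6]{ELN22}.

We know of no other proof of the theorem. Lee, Lee, and Huh \cite{LLH24} quote it and apply it to sampling noise. Kang and Whaley \cite{KW26} replace the dimensional factor in the Mathias--Li bound by the condition number of the retained overlap matrix; they hold the retained subspace fixed and use the worst eigenvalue condition number. Tran, Vishnoi, and Vu \cite{TVV25} give spectral-norm perturbation bounds for the truncation of a single matrix. Kirby \cite{Kir24} compares $\wt E_0$ directly with $\wh E_0$. His upper bound is linear in the noise, but his lower bound is of order $(\eta_H+\norm{\wh H}\eta_S)/\epsilon$, and he leaves its improvement open.

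\subsection{Overview and main results}

Our proof rests on two observations.
\begin{enumerate}
\item[(i)] Noise moves the retained subspace only toward discarded directions, and both $S$ and $H$ are small on those directions. The change in the thresholded pair is at most the noise plus a product of two operator norms.
\item[(ii)] To control the least eigenvalue, it suffices to split a vector into its component along one eigenvector and a remainder. This loses a factor $2$, whereas a full eigenvector expansion loses the dimension.
\end{enumerate}
They lead to the following result, stated formally as Theorem~\ref{thm:main}. It contains \cite[Thm.~2.7]{ELN22} with its original constants (Corollary~\ref{cor:ELN}).

\begin{inftheorem}
Suppose that $(H,S)$ obeys the geometric mean inequality \eqref{eq:gm} with parameters $\mu$ and $\alpha$, that the spectrum of $S$ has a relative gap $\rho$ at the threshold, and that $\eta_S$ is small compared with this gap. Put
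\[
 \chi=(3+2n\mu)(1+\rho^{-1})(\norm S/\epsilon)^\alpha\eta_S+\eta_H .
\]
If $2\chi\le\epsilon$ and the eigenangle $\tan^{-1}E_0$ lies at least $\sin^{-1}(2\chi/\epsilon)$ below the next one, then
\[
 |\tan^{-1}\wt E_0-\tan^{-1}E_0|\le\sin^{-1}(2\chi/d_0),
\]
where $d_0^{-1}$ is the condition number of that eigenangle.
\end{inftheorem}

The same splitting gives a direct bound on the total error of QSD, stated formally as Theorem~\ref{thm:krylov}.

\begin{inftheorem}\label{inf:krylov}
Let $\wh H$ have ground-state gap $\Delta E_1>0$ and spectral width $W$, and let the unit vector $\varphi_0$ have ground-state component $\gamma_0\ne0$. Use $n=2k+1$ times with step $\pi/W$, and put $\delta=\eta_H+|\wh E_0|\eta_S$. If $\eta_S+4\delta/\Delta E_1\le\epsilon\le|\gamma_0|^2/4-\eta_S$, then
\[
 |\wt E_0-\wh E_0|\le\frac{16}{|\gamma_0|^2}\Big[4W\Big(1+\frac{\pi\Delta E_1}{W}\Big)^{-2k}+W(\epsilon+\eta_S)+\delta\Big].
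\]
\end{inftheorem}

Section~\ref{sec:pert} contains the whole proof of the stability theorem. Section~\ref{sec:krylov}, which is independent of it, treats the Krylov approximation error and recovers \cite[Thm.~3.1]{ELN22}. Section~\ref{sec:additional} records two variants, and section~\ref{sec:conclusions} concludes.

\section{Perturbation Analysis of Thresholding}\label{sec:pert}

In this section, $(H,S)$ is any pair of $n\times n$ Hermitian matrices with $S\succeq0$, and $\epsilon>0$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_1,\dots,v_n$, and suppose that exactly $m\ge1$ of them exceed $\epsilon$. With $V=[v_1\ \cdots\ v_m]$, the exact thresholded pair is
\[
 (A,B)=(V^*HV,\,V^*SV),\qquad B=\operatorname{diag}(\lambda_1,\dots,\lambda_m)\succ\epsilon I .
\]
Denote its eigenvalues by $E_0\le E_1\le\cdots$ and its \emph{eigenangles} by $\theta_j=\tan^{-1}E_j$. Let $x_0$ be a unit eigenvector for $E_0$. As in \cite{ELN22}, the condition number of $\theta_0$ is $d_0^{-1}$, where
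\[
 d_0=|x_0^*(A+\iu B)x_0|>\epsilon .
\]
We first bound the change in $\theta_0$ when $(A,B)$ is replaced by a nearby pair. We then show that the noisy thresholded problem is such a pair.

\subsection{A Bound for the Least Eigenangle}

Like Stewart \cite{Ste79} and Mathias and Li \cite{ML04}, we view a Rayleigh quotient as the slope of a point in the complex plane. The following lemma takes the place of the Mathias--Li theorem.

\begin{lemma}\label{lem:angle}
Let $(\wt A,\wt B)$ be a Hermitian pair with $(\norm{\wt A-A}^2+\norm{\wt B-B}^2)^{1/2}\le\chi\le\epsilon$. Then $\wt B\succ0$; let $\wt\theta_0$ be the least eigenangle of $(\wt A,\wt B)$. If $m=1$, then $|\wt\theta_0-\theta_0|\le\sin^{-1}(\chi/d_0)$. If $m\ge2$, $2\chi\le\epsilon$, and $\theta_1-\theta_0\ge\sin^{-1}(2\chi/\epsilon)$, then
\[
 -\sin^{-1}(2\chi/d_0)\le\wt\theta_0-\theta_0\le\sin^{-1}(\chi/d_0).
\]
\end{lemma}

\begin{proof}
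Put $z(x)=x^*Bx+\iu\,x^*Ax$, and define $\wt z(x)$ in the same way from $(\wt A,\wt B)$. For $x\ne0$,
\[
 \re z(x)>\epsilon\norm x^2,\qquad|\wt z(x)-z(x)|\le\chi\norm x^2 .
\]
Hence $\wt B\succ0$, $\theta_0=\min_{x\ne0}\arg z(x)$, and $\wt\theta_0=\min_{x\neq0}\arg\wt z(x)$. Drawing the tangents from the origin to a disk shows that
\begin{equation}\label{eq:disk}
 |h|\le r<\re w\quad\Longrightarrow\quad\re(w+h)>0\ \text{ and }\ |\arg(w+h)-\arg w|\le\sin^{-1}(r/|w|).
\end{equation}
Since $|z(x_0)|=d_0$, we get $|\arg\wt z(x_0)-\theta_0|\le\sin^{-1}(\chi/d_0)$. This proves the upper bound and settles the case $m=1$.

For the lower bound, write any $x\ne0$ as $x=u+y$, where $u$ is a multiple of $x_0$ and $x_0^*By=0$. Then $x_0^*Ay=E_0\,x_0^*By=0$ too, so $z(x)=z(u)+z(y)$. Because $\norm x^2\le2\norm u^2+2\norm y^2$, we can split the error $\wt z(x)-z(x)$ in the ratio $\norm u^2:\norm y^2$ to obtain
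\[
 \wt z(x)=[z(u)+h_u]+[z(y)+h_y],\qquad|h_u|\le2\chi\norm u^2,\quad|h_y|\le2\chi\norm y^2 .
\]
If $u$ or $y$ is zero, so is its bracket. Otherwise, $z(u)$ has argument $\theta_0$ and modulus $d_0\norm u^2$, while $z(y)$ has argument at least $\theta_1$ and modulus at least $\epsilon\norm y^2$. By \eqref{eq:disk}, the brackets lie in the open right half-plane, with arguments at least
\[
 \theta_0-\sin^{-1}(2\chi/d_0)\qquad\text{and}\qquad\theta_1-\sin^{-1}(2\chi/\epsilon)\ge\theta_0,
\]
respectively. The argument of a sum of two such numbers lies between their arguments. Thus $\arg\wt z(x)\ge\theta_0-\sin^{-1}(2\chi/d_0)$ for every $x\ne0$.
\end{proof}

\subsection{How Far Does Noise Move the Thresholded Pair?}

The link between $H$ and $S$ assumed in \cite{ELN22} is the weighted geometric mean inequality
\begin{equation}\label{eq:gm}
 |v_i^*Hv_j|\le\mu\min(\lambda_i,\lambda_j)^{1-\alpha}\max(\lambda_i,\lambda_j)^\alpha\qquad(1\le i,j\le n),
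\end{equation}
where $\mu>0$ and $0\le\alpha\le1/2$. (Its diagonal case already requires $S\succeq0$.) We use it only to see that $H$ is small wherever $S$ is small.

\begin{lemma}\label{lem:small}
If \eqref{eq:gm} holds, then with $\nu=n\mu$,
\begin{equation}\label{eq:small}
 \norm{Hx}\le\nu\norm S^\alpha\norm{Sx}^{1-\alpha}\qquad\text{for all unit vectors }x .
\end{equation}
\end{lemma}

\begin{proof}
Write $x=\sum_j\xi_jv_j$. The right side of \eqref{eq:gm} is at most $\mu\norm S^\alpha\lambda_j^{1-\alpha}$. By the Cauchy--Schwarz inequality and the concavity of $t\mapsto t^{1-\alpha}$,
\[
 |v_i^*Hx|^2\le n\mu^2\norm S^{2\alpha}\sum_j|\xi_j|^2\lambda_j^{2(1-\alpha)}\le n\mu^2\norm S^{2\alpha}\norm{Sx}^{2(1-\alpha)} .
\]
Now sum over $i$.
\end{proof}

The other hypotheses of \cite{ELN22} are that, for some $\rho>0$,
\begin{equation}\label{eq:gap}
 \lambda_{m+1}+\eta_S\le\epsilon<(1+\rho)\epsilon\le\lambda_m,\qquad(1+\rho^{-1})\eta_S\le\epsilon ,
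\end{equation}
where the first inequality is omitted if $m=n$. We are free to choose a basis for the retained subspace of $\wt S$. We take the projection of $V$ onto it, which is the choice made in \cite[Prop.~2.4]{ELN22}.

\begin{proposition}\label{prop:pair}
Assume \eqref{eq:small} and \eqref{eq:gap}. Then the retained subspace of $\wt S$ has a basis $Y\in\mathbb C^{n\times m}$ such that
\[
 \norm{Y^*\wt HY-A}+\norm{Y^*\wt SY-B}\le(3+2\nu)(1+\rho^{-1})(\norm S/\epsilon)^\alpha\eta_S+\eta_H .
\]
\end{proposition}

\begin{proof}
Let $Q$ be the spectral projector of $\wt S$ for its eigenvalues at most $\epsilon$, and put $Z=QV$ and $Y=V-Z=(I-Q)V$. Since $\wt S\succeq-\eta_SI\succeq-\epsilon I$, we have $\norm{\wt SQ}\le\epsilon$.

We bound $Z$ by the argument of Davis and Kahan \cite{DK70}. From $ZB=QSV=\wt SQZ-Q\Delta_SV$ we get $(1+\rho)\epsilon\norm Z\le\norm{ZB}\le\epsilon\norm Z+\eta_S$, that is,
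\begin{equation}\label{eq:Z}
 \norm Z\le\frac{\eta_S}{\rho\epsilon}\le\frac1{1+\rho}<1 .
\end{equation}
Hence $Y$ has rank $m$. Its columns lie in the retained subspace, which has dimension at most $m$ by \eqref{eq:gap} and Weyl's inequality, so they form a basis.

For $X\in\{H,S\}$, we have the identity
\[
 Y^*\wt XY-V^*XV=Y^*\Delta_XY-Y^*XZ-Z^*XV .
\]
As $Z=QZ$ and $\norm Y\le\norm V=1$, it follows that
\begin{equation}\label{eq:product}
 \norm{Y^*\wt XY-V^*XV}\le\eta_X+2\norm{XQ}\norm Z .
\end{equation}
Now $\norm{SQ}\le\sigma:=\epsilon+\eta_S$. Applying \eqref{eq:small} to unit vectors in the range of $Q$ gives
\[
 \norm{HQ}\le\nu\norm S^\alpha\sigma^{1-\alpha}\le\nu(\norm S/\epsilon)^\alpha\sigma .
\]
Finally, $\sigma\norm Z\le\epsilon\norm Z+\eta_S\le(1+\rho^{-1})\eta_S$ by \eqref{eq:Z}. So the right side of \eqref{eq:product} is at most $\eta_H+2\nu(1+\rho^{-1})(\norm S/\epsilon)^\alpha\eta_S$ for $X=H$, and at most $3(1+\rho^{-1})\eta_S$ for $X=S$. Add these and use $\norm S>\epsilon$.
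\end{proof}

\subsection{Main Result}

The two pieces now combine.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:gm} and \eqref{eq:gap}, and put
\[
 \chi=(3+2n\mu)(1+\rho^{-1})(\norm S/\epsilon)^\alpha\eta_S+\eta_H .
\]
Thresholding $(\wt H,\wt S)$ yields the eigenvalues of an $m\times m$ Hermitian pair $(\wt A,\wt B)$ with
\[
 \big(\norm{\wt A-A}^2+\norm{\wt B-B}^2\big)^{1/2}\le\chi .
\]
If $m\ge2$, $2\chi\le\epsilon$, and $\tan^{-1}E_1-\tan^{-1}E_0\ge\sin^{-1}(2\chi/\epsilon)$, then
\[
 |\tan^{-1}\wt E_0-\tan^{-1}E_0|\le\sin^{-1}(2\chi/d_0).
\]
If $m=1$ and $\chi\le\epsilon$, the same holds with $\sin^{-1}(\chi/d_0)$ on the right.
\end{theorem}

\begin{proof}
The eigenvalues of a restricted pair do not depend on the basis of the subspace. Take $(\wt A,\wt B)=(Y^*\wt HY,Y^*\wt SY)$ from Proposition~\ref{prop:pair}, with $\nu=n\mu$ by Lemma~\ref{lem:small}, and apply Lemma~\ref{lem:angle}.
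\end{proof}

\begin{corollary}[{\cite[Thm.~2.7]{ELN22}}]\label{cor:ELN}
Assume \eqref{eq:gm} and \eqref{eq:gap}, and put
\[
 \chi'=3(2+\mu)n^3(1+\rho^{-1})(\norm S/\epsilon)^\alpha\eta_S+\eta_H .
\]
Thresholding $(\wt H,\wt S)$ yields the eigenvalues of a pair with $(\norm{\wt A-A}^2+\norm{\wt B-B}^2)^{1/2}\le\chi'$. If $n\chi'\le\epsilon$ and (when $m\ge2$) $\tan^{-1}E_1-\tan^{-1}E_0\ge\sin^{-1}(n\chi'/\epsilon)$, then
\[
 |\tan^{-1}\wt E_0-\tan^{-1}E_0|\le\sin^{-1}(n\chi'/d_0).
\]
\end{corollary}

\begin{proof}
We have $\chi\le\chi'\le n\chi'$, and $2\chi\le n\chi'$ when $m\ge2$. So these hypotheses imply those of Theorem~\ref{thm:main}, whose conclusions imply these.
\end{proof}

\section{Analysis of the Krylov Approximation with Noise}\label{sec:krylov}

We return to the QSD pair \eqref{eq:HS} and compare $\wt E_0$ with $\wh E_0$. Neither \eqref{eq:gm} nor \eqref{eq:gap} is assumed here, and $\epsilon=0$ is allowed.

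Let $\wh H$ have eigenvalues $\wh E_0\le\dots\le\wh E_{N-1}$ and orthonormal eigenvectors $\psi_i$. Write $\varphi_0=\sum_i\gamma_i\psi_i$ and $\Delta E_i=\wh E_i-\wh E_0$. Fix $M$ with $\Delta E_M>0$, use the times $t_j=\pi j/\Delta E_M$ for $|j|\le k$, and put
\[
 R=4\Big(1+\frac{\pi\Delta E_1}{\Delta E_M}\Big)^{-2k}\sum_{i=1}^M\Delta E_i|\gamma_i|^2+\sum_{i=M+1}^{N-1}\Delta E_i|\gamma_i|^2 .
\]

\begin{theorem}\label{thm:krylov}
Let $\epsilon'\in[0,\epsilon]$ be an upper bound on the discarded eigenvalues of $\wt S$, and put
\[
 \tau=\epsilon'+\eta_S,\qquad\delta=\eta_H+|\wh E_0|\eta_S,\qquad F=2R+2\Delta E_{N-1}\tau .
\]
If $\tau<|\gamma_0|^2$, then the retained subspace is nonzero and
\begin{equation}\label{eq:upper}
 \wt E_0-\wh E_0\le\frac{F+\delta}{|\gamma_0|^2-\tau}.
\end{equation}
If also $\Delta E_1>0$ and $\epsilon\ge\eta_S+4\delta/\Delta E_1$, then
\begin{equation}\label{eq:lower}
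 \wt E_0-\wh E_0\ge-\frac{2(F+2\delta)}{(|\gamma_0|-\sqrt\tau)^2}.
\end{equation}
\end{theorem}

Informal Theorem~\ref{inf:krylov} is the case $M=N-1$, $\epsilon'=\epsilon$, $\tau\le|\gamma_0|^2/4$. The upper bound is of the same kind as Kirby's \cite[Thm.~4]{Kir24}. We have not found the lower bound in the literature.

Without noise, we may take $\epsilon'=\min(\epsilon,\epsilon_{\rm total})$, where $\epsilon_{\rm total}$ is the sum of the discarded eigenvalues of $S$. Then \eqref{eq:upper} gives the bound of \cite[Thm.~3.1]{ELN22},
\begin{equation}\label{eq:noisefree}
 0\le E_0-\wh E_0\le\frac{2(R+\Delta E_{N-1}\epsilon_{\rm total})}{|\gamma_0|^2-2|\gamma_0|\sqrt{(2k+1)\epsilon}},
\end{equation}
whenever its denominator is positive. Indeed, in that case $\sqrt\epsilon<|\gamma_0|$, so $\tau\le\epsilon\le2|\gamma_0|\sqrt{(2k+1)\epsilon}<|\gamma_0|^2$. The left inequality holds because $H-\wh E_0S\succeq0$. Adding \eqref{eq:noisefree} to Corollary~\ref{cor:ELN}, under the hypotheses of both, gives the end-to-end estimate \cite[Informal Thm.~1.3]{ELN22}, since $\tan^{-1}$ is $1$-Lipschitz.

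\subsection{Proof of Theorem~\ref{thm:krylov}}

We use the Dolph--Chebyshev filter \cite{Dol46}, as \cite{ELN22} does in adapting Saad's analysis of the Lanczos method \cite{Saa80}. The idea of projecting its coefficient vector onto the noisy retained subspace is Kirby's \cite{Kir24}. Put $D=(\wh H-\wh E_0I)^{1/2}$.

\begin{lemma}\label{lem:filter}
There is a vector $c$ with $\norm c\le1$, $\psi_0^*Kc=\gamma_0$, and $\norm{DKc}^2\le R$.
\end{lemma}

\begin{proof}
Let $a=\pi\Delta E_1/\Delta E_M\in[0,\pi]$, and let $T_{2k}$ be the Chebyshev polynomial of degree $2k$. Define
\[
 p(\theta)=\frac{T_{2k}(\cos(\theta/2)\sec(a/2))}{T_{2k}(\sec(a/2))}\quad\text{if }a<\pi,\qquad p(\theta)=\cos^{2k}(\theta/2)\quad\text{if }a=\pi .
\]
Since $T_{2k}$ is even, $p$ is a trigonometric polynomial of degree at most $k$. It satisfies $|p|\le p(0)=1$. Moreover, $|p|\le2(1+a)^{-k}$ on $[a,\pi]$. This is clear if $a=\pi$. Otherwise it follows from $|T_{2k}|\le1$ on $[0,1]$ and
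\[
 2T_{2k}(\sec(a/2))\ge(\sec(a/2)+\tan(a/2))^{2k}\ge(1+a/2)^{2k}\ge(1+a)^k .
\]
Define $c$ by $p(\theta-\pi\wh E_0/\Delta E_M)=\sum_{|j|\le k}c_j\e^{\iu j\theta}$. Parseval's identity gives $\norm c\le1$. The other two claims follow from $Kc=\sum_i\gamma_i\,p(\pi\Delta E_i/\Delta E_M)\,\psi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:krylov}]
For every vector $x$,
\begin{equation}\label{eq:form}
 \big|x^*(\wt H-\wh E_0\wt S)x-\norm{DKx}^2\big|\le\delta\norm x^2 .
\end{equation}
Let $Q$ be the spectral projector of $\wt S$ for its discarded eigenvalues, and put $b=c-Qc$. Then $b$ lies in the retained subspace and $\norm b\le1$. Since $\norm{KQc}^2=c^*QSQc\le\tau$, Lemma~\ref{lem:filter} gives
\[
 \norm{DKb}^2\le F,\qquad|\psi_0^*Kb|\ge|\gamma_0|-\sqrt\tau,\qquad b^*\wt Sb=c^*\wt Sc-c^*Q\wt SQc\ge|\gamma_0|^2-\tau .
\]
Using $b$ as a test vector in the Rayleigh quotient, with \eqref{eq:form}, proves \eqref{eq:upper}.

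For \eqref{eq:lower}, let $x$ be a retained vector with $x^*\wt Sx=1$ and $x^*\wt Hx=\wt E_0$. Then $\eta_S\norm x^2\le\epsilon\norm x^2\le1$, so $\norm{Kx}^2\le2$. Split $x=sb+y$, with the scalar $s$ chosen so that $\psi_0^*Ky=0$. Then
\[
 |s|^2=\frac{|\psi_0^*Kx|^2}{|\psi_0^*Kb|^2}\le\frac2{(|\gamma_0|-\sqrt\tau)^2}.
\]
The vector $y$ is retained and $Ky$ is orthogonal to the ground state, so
\[
 4\delta\norm y^2\le\Delta E_1(\epsilon-\eta_S)\norm y^2\le\Delta E_1\norm{Ky}^2\le\norm{DKy}^2\le2\norm{DKx}^2+2|s|^2F .
\]
Consequently, $\delta\norm x^2\le2\delta|s|^2+2\delta\norm y^2\le\norm{DKx}^2+|s|^2(F+2\delta)$. By \eqref{eq:form},
\[
 \wt E_0-\wh E_0\ge\norm{DKx}^2-\delta\norm x^2\ge-|s|^2(F+2\delta).\qedhere
\]
\end{proof}

\section{Additional Remarks}\label{sec:additional}

Two variants of Theorem~\ref{thm:main} can be read off from its proof.

\subsection{A Bound with No Dimensional Factor}

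The dimension enters only through Lemma~\ref{lem:small}. For a pair of the form \eqref{eq:HS}, with any matrix $K$, that lemma can be skipped, because every unit vector $x$ satisfies
\[
 \norm{Hx}\le\norm K\norm{\wh H}\norm{Kx}\le\norm{\wh H}\,\norm S^{1/2}\norm{Sx}^{1/2}.
\]
This is \eqref{eq:small} with $\nu=\norm{\wh H}$ and $\alpha=1/2$. For such pairs, Theorem~\ref{thm:main} therefore holds without assumption \eqref{eq:gm}, and with its other hypotheses unchanged, for
\[
 \chi=(3+2\norm{\wh H})(1+\rho^{-1})(\norm S/\epsilon)^{1/2}\eta_S+\eta_H .
\]
The quantities $\norm S$, $\eta_S$, and $\eta_H$ may still grow with $n$.

\subsection{On the Factor of Two}

Fix $0<t\le1$. In the proof of Lemma~\ref{lem:angle}, one may instead split the error according to $\norm{u+y}^2\le(1+t)\norm u^2+(1+t^{-1})\norm y^2$. If $2\chi$ is replaced by $(1+t^{-1})\chi$ in the two hypotheses, the bound becomes $\sin^{-1}((1+t)\chi/d_0)$. Thus, for a fixed pair with $E_0<E_1$, the constant tends to $1$ as $\chi\to0$.

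\section{Conclusions}\label{sec:conclusions}

The stability theorem of \cite{ELN22} follows from the product bound \eqref{eq:product} and the two-part splitting in Lemma~\ref{lem:angle}. Under the original hypotheses, this proof reduces the dimensional factor from $n^4$ to $n$. For QSD pairs, with $\alpha=1/2$, it removes the explicit factor altogether.

Some limitations remain. Theorem~\ref{thm:main} keeps the factor $\epsilon^{-\alpha}$ and the gap assumption at the threshold, and we do not explain the value $\alpha=1/4$ observed numerically in \cite{ELN22}. Theorem~\ref{thm:krylov} avoids both the factor and the assumption, but it compares $\wt E_0$ with $\wh E_0$ rather than with $E_0$. Its lower bound also needs a threshold at least of the order of the noise divided by the ground-state gap.

\end{document}
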